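# EQUALIZED FIXED POINTS GIVE THE BAYES MMSE FOR EVERY INCOHERENT TIGHT FRAME WITH RANDOM PHASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under rotationally invariant sensing, the fixed-point equations of Expectation Propagation (EP) reduce to one scalar equation. We prove that this equation determines the Bayes-optimal performance of every deterministic incoherent tight frame of asymptotically equal column norms, once the columns carry known independent uniform complex phases. For circularly symmetric priors no randomization is needed. The result holds for every i.i.d. prior of finite variance, every sampling ratio in $(0,1)$ and every positive Gaussian noise level, including the regime with several fixed points. The mutual information converges to the replica formula. The minimum mean-squared error (MMSE) converges to its value at the fixed point of least potential whenever that point is unique, which excludes only countably many noise levels. The main tool applies to arbitrary bounded matrices and bounded phase-invariant signals: after a generic small perturbation, the exact counterpart of the EP prior-site precision is asymptotically sparse.

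*Index Terms*— Expectation Propagation, Bayes MMSE, replica formula, universality, tight frames, leave-one-out analysis

## 1. INTRODUCTION

Expectation Propagation and its scalar versions VAMP and OAMP replace a linear inverse problem by scalar Gaussian channels [1–4]. Xiao, Chen and Slock [5] trace this reduction to the equalization of site precisions at fixed points of diagonal EP. They express the error at a fixed point as the MMSE of a scalar channel. Whether this is also the MMSE of the original problem is a separate question, because the scalar equation can have several solutions.

The replica method predicts that the correct solution minimizes a potential [6, 7]. This has been proved for Gaussian matrices [8, 9], for products with a Gaussian factor [10], and for rotationally invariant matrices at high temperature [11]. For structured matrices, universality is known for iterative algorithms, convex estimators and spectra of random subframes [12–15]. Those results do not determine the Bayes risk. Its universality is raised as an open question in [11] and again in the survey [16].

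We answer this question for tight frames with random phases. Let $A$ have orthonormal rows, and suppose that $A^*A-\delta I$ has small entries in an averaged fourth-power sense. Theorem 2 proves the replica formula for every such sequence, with no condition on the number of fixed points. The matrix needs no algebraic structure, and the entries may vanish at any rate.

The proof has two parts. First, we rotate one signal coordinate while leaving it out of a test function. This is a Ward identity in the spirit of [17], and it shows that the exact prior-site precision is essentially sparse (Theorem 1). Second, an equalization inequality compares sparse precisions with scalar ones, which lets us run an interpolation in the style of [18, 19].

## 2. SYSTEM MODEL AND EQUALIZED FIXED POINTS

The observations are
$$y=A\Theta x+v,\qquad v\sim\mathcal{CN}(0,\sigma^2I_m),\tag{1}$$
with $A\in\mathbb C^{m\times n}$ deterministic. The entries of $x$ are i.i.d. from a law $p_0$ on $\mathbb C$ with finite nonzero variance. The known matrix $\Theta=\operatorname{diag}(\eta_j)$ has i.i.d. entries uniform on the unit circle, and $x,\Theta,v$ are independent. If $p_0$ is circularly symmetric, then $\Theta x$ has the law of $x$ and is independent of $\Theta$, so $\Theta$ can be deleted. Put $\lambda=\sigma^{-2}$ and $P=A^*A$, and let $m/n\to\delta\in(0,1)$.

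**Notations:** We fix a nonprincipal ultrafilter and write $\operatorname{Lim}$ for limits in $n$ along it. A bounded sequence converges if its $\operatorname{Lim}$ does not depend on the ultrafilter. Matrix sequences are bounded in operator norm, and scalars stand for multiples of the identity. We write $\tau(X)=\operatorname{Lim}n^{-1}\operatorname{tr}X_n$ and $\|X\|_2^2=\tau(X^*X)$. Constants $c,C>0$ do not depend on $n$.

Let $i(u)$ and $\operatorname{mmse}(u)$ be the mutual information and MMSE of $\sqrt u\,x_1+\mathcal{CN}(0,1)$. Then $i'=\operatorname{mmse}$ and $\operatorname{mmse}'\le-\operatorname{mmse}^2$ [20, 21]. Hence
$$\gamma(u)=1/\operatorname{mmse}(u)-u$$
is positive and nondecreasing.

**Definition 1** (Equalized fixed point). *A number $u>0$ is an equalized fixed point if*
$$\operatorname{mmse}(u)=\frac{\delta}{\lambda+\gamma(u)}+\frac{1-\delta}{\gamma(u)}.\tag{2}$$

This is EP variance matching with scalar likelihood-site precision $u$ and scalar prior-site precision $\gamma(u)$. For $t\ge0$ define the potential
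$$U_t(u)=i(u)+\log\operatorname{mmse}(u)+\delta\log\big(t+\lambda+\gamma(u)\big)+(1-\delta)\log\big(t+\gamma(u)\big).\tag{3}$$
Its derivative is
$$U_t'(u)=\gamma'(u)\Big[\frac{\delta}{t+\lambda+\gamma(u)}+\frac{1-\delta}{t+\gamma(u)}-\frac1{u+\gamma(u)}\Big].$$
The bracket is negative for $u\le t$ and positive for $u\ge t+\lambda$, so the minimum is attained in $[t,t+\lambda]$. Starting at any minimizer of $U_0$ and moving against the sign of the bracket, we reach a solution of (2) without changing $U_0$ or $\gamma$. At solutions of (2), $U_0$ is the complex form of the replica potential in [10, 11].

For $J\succeq0$ and $z\sim\mathcal{CN}(0,I_n)$, let
$$I_n(J)=I(x;J^{1/2}\Theta x+z\mid\Theta),\qquad \mathcal I(J)=\operatorname{Lim}I_n(J_n)/n .$$
Model (1) corresponds to $J=\lambda P$. Let $M(J)$ be the MMSE matrix of $\Theta x$. For any input and side information, the information is concave in $J$ with gradient $M(J)$, and $M(J)$ decreases as $J$ increases [21]. Comparison with the linear estimator gives $M(J)\preceq(J+1/\mathbb E|x_1|^2)^{-1}$. Integrating along the path $\min(J,r)$ gives
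$$I_n(J)=\int_0^\infty\operatorname{tr}\big[\mathbf 1_{J>r}\,M(\min(J,r))\big]dr\ \ge\int_0^\infty\operatorname{tr}[\mathbf 1_{J>r}]\operatorname{mmse}(r)\,dr=\operatorname{tr}i(J).\tag{4}$$

## 3. ASSUMPTIONS AND LOCAL MATRICES

The following condition on the entries of $P$ replaces rotational invariance.

**Assumption 1** (Incoherent tight frame). *$AA^*=I_m$, and*
$$\frac1n\sum_{j,k}\big|P_{jk}-\delta\mathbf 1_{j=k}\big|^4\to0.\tag{5}$$

Since $\|P-\delta\|\le1$, it suffices that the largest entry of $P-\delta$ tends to zero. After normalization, this covers:

- equiangular tight frames with $m/n\to\delta$;
- unions of a fixed number (at least two) of orthonormal bases with vanishing mutual coherence;
- DFT rows indexed by any set of limiting density $\delta$ whose nontrivial character sums are $o(n)$.

We will test $P$ against the following class of matrices.

**Definition 2** (Local sequence). *A matrix sequence $X$ is local if*
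$$\lim_{r\downarrow0}\operatorname{Lim}\frac1n\sum_{j,k}|X_{jk}|^2\,\mathbf 1\{|X_{jk}|\le r\}=0.$$

**Lemma 1** (Local algebra). *Local sequences are closed under sums, products, adjoints, bounded $\|\cdot\|_2$-limits and continuous functions of Hermitian sequences. Under Assumption 1, $\tau(XP)=\delta\,\tau(X)$ for every local $X$.*

*Proof.* Call a sequence sparse if it has boundedly many nonzero entries in each row and column. By thresholding, a sequence is local exactly when it is a $\|\cdot\|_2$-limit of sparse ones. For a product, choose sparse $S$ and then sparse $S'$ in
$$\|XY-SS'\|_2\le\|X-S\|_2\|Y\|+\|S\|\,\|Y-S'\|_2 .$$
Polynomial approximation handles continuous functions. For sparse $S$, Hölder's inequality and (5) give $|\operatorname{tr}S(P-\delta)|\le O(n^{3/4})\,o(n^{1/4})$. □

## 4. LOCALITY OF THE PRIOR-SITE PRECISION

Diagonal EP uses a covariance $(J+\Gamma)^{-1}$ with $\Gamma$ diagonal. The exact MMSE matrix has this form for some full matrix $\Gamma$. We now show that phase invariance makes this matrix local. Assumption 1 is not used in this section.

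**Theorem 1** (Locality). *Let $X=(X_1,\dots,X_n)$ have i.i.d. bounded blocks in $\mathbb C^d$ with nonsingular covariance, whose fixed law is invariant under multiplication by $e^{\mathrm i\theta}$. Let $J\succeq0$ be any bounded sequence of $dn\times dn$ matrices. Let $M_t$ be the MMSE matrix of $X$ given $(J+t)^{1/2}X+\mathcal{CN}(0,I)$. Then*
$$\Gamma_t=M_t^{-1}-J-t$$
*is local for all but countably many $t\in(0,1)$.*

*Proof.* **Step 1: reduction to one column.** Regard $\mathbb C^{dn}$ as a real space with $\langle a,b\rangle=\operatorname{Re}a^*b$, and multiply $X$ by $\sqrt2$ so that real Gaussian conventions apply. Let $\Omega$ be multiplication by $\mathrm i$. It is antisymmetric and commutes with $J$. By phase invariance, expected posterior covariances commute with $\Omega$ and agree with the complex MMSE matrices.

Let $N_t=(J+t)^{-1}$, and choose $\alpha>0$ with $N_t\succeq2\alpha$ for $t\le2$. Realize the observation as
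$$V=X+\sqrt\alpha\,G,\qquad Y_t=V+Z_t .$$
Here $X$, $G$ and $Z$ are independent, and $G$ is standard Gaussian. The centered Gaussian process $Z_t$ has covariance $N_t-\alpha$ and independent increments as $t$ decreases. Conditioning $(X,V)$ on $\mathcal F_t=\sigma(Y_s:s\le t)$ is the same as conditioning on $Y_t$. Put
$$L_t=(N_t-\alpha)^{-1},\qquad \Sigma_t=\operatorname{Cov}(V\mid\mathcal F_t),\qquad \Gamma_t'=(\mathbb E\Sigma_t)^{-1}-L_t .$$
We use three facts, uniformly on compact intervals of $t>0$.

(F1) We have $\dot L_t\succeq I$ and $\Sigma_t\succeq\operatorname{Cov}(V\mid X,Y_t)\succeq c$. Write $\mathsf c(g)=\operatorname{Cov}(V,g\mid\mathcal F_t)$. By the filtering equations of stochastic localization [22], $\mathbb E[g(V)\mid\mathcal F_t]$ has quadratic variation $\langle\mathsf c(g),\dot L_t\mathsf c(g)\rangle dt$, and $\Sigma_t$ has drift $-\Sigma_t\dot L_t\Sigma_t$. In particular,
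$$\int\mathbb E|\mathsf c(g)|^2dt\le\mathbb E\,g(V)^2.\tag{6}$$

(F2) A compactly supported law convolved with a nondegenerate Gaussian is a Lipschitz image of a standard Gaussian [23]. Applying this blockwise shows that $Y_t$ is such an image, with a constant independent of $n$. The Gaussian log-Sobolev and $L^1$ Poincaré inequalities [24] therefore give, for functions of $Y_t$,
$$\operatorname{Ent}(f^2)\le C\,\mathbb E|\nabla f|^2,\qquad \mathbb E|f-\mathbb Ef|\le C\,\mathbb E|\nabla f|.\tag{7}$$

(F3) The Fisher information matrix of $Y_t$ is $N_t^{-1}-N_t^{-1}M_tN_t^{-1}=(N_t+\Gamma_t^{-1})^{-1}$. Computing it with $V$ as the signal gives $(\Gamma_t')^{-1}=\Gamma_t^{-1}+\alpha$. Also $c\preceq\Gamma_t\preceq C$, by comparison with linear estimation and with a more informative scalar channel.

By (F3) it suffices to treat $\Gamma_t'$. Since $(\mathbb E\Sigma_t)^{-1}$ is increasing, $\Gamma_t'$ is $\|\cdot\|_2$-continuous outside a countable set. So it suffices to prove that $\int_{t_1}^{t_2}\Gamma_t'\,dt$ is local for each $[t_1,t_2]\subset(0,1)$.

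Suppose it is not. Taking the small entries of a suitable column gives coordinate vectors $e=(e_n)$ and bounded vectors $w=(w_n)$ with
$$\operatorname{Lim}\|w_n\|_\infty=0,\qquad\operatorname{Lim}\int_{t_1}^{t_2}\langle w,\Gamma_t'e\rangle\,dt>0 .$$
The integrands have uniformly bounded variation. We will therefore reach a contradiction by proving
$$\operatorname{Lim}\langle w,\Gamma_t'e\rangle=0\quad\text{for almost every }t.\tag{8}$$

**Step 2: limit objects.** Pass to the ultraproducts of the Euclidean spaces and of the probability spaces [25]. Sequences of random variables with bounded moments of all orders have limits there, and limits commute with expectations and conditional expectations. This applies to the subgaussian variables $\langle a,V\rangle$ and $\langle a,Y_t\rangle$ for bounded $a=(a_n)$. A *site* now means a sequence of block indices $j_n$.

For a subspace $\mathcal V$, let $\mathcal G_t$ be generated by $\langle a,Y_t\rangle$ and the conditional law of $\langle a,V\rangle$ given $\mathcal F_t$, for $a\in\mathcal V$. For a function $\kappa^0(Y_q)$ bounded by $1$ and $t>q$, put
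$$\kappa_t(y)=\mathbb E[\kappa^0(Y_q)\mid Y_t=y].$$
For $t\ge q'>q$ this is a Gaussian convolution with covariance at least some $b>0$. Its Hermite expansion gives
$$\|\nabla^k\kappa_t\|_{\rm HS}^2\le k!\,b^{-k}.\tag{9}$$
Let $\beta_{j,k}=\|\nabla_j^k\kappa_t(Y_t)\|_{\rm HS}$, where $\nabla_j$ differentiates in block $j$.

We choose a separable closed subspace $\mathcal V$ and a countable set of sites $\mathcal N$ with two properties.

(a) $\mathcal N$ contains the site of $e$. The space $\mathcal V$ is invariant under $J$ and $\Omega$. It contains $w$, the coordinate vectors of $\mathcal N$, and $(\mathbb E\Sigma_q)^{-1}e$ for rational $q$.

(b) For each rational $q$, a countable family of functions $\kappa^0$ is $L^1$-dense in the unit ball of $L^\infty(\mathcal G_q)$. For each member, each $k\ge1$ and each rational $t=q'>q$, we have $\operatorname{Lim}\max_{j\notin B}\mathbb E\beta_{j,k}^2\to0$ as finite sets $B$ increase to $\mathcal N$.

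By (9), $\sum_j\mathbb E\beta_{j,k}^2$ is bounded. Thus (b) is achieved by adding the sites with the largest value, the second largest value, and so on. Alternating the enlargements for (a) and (b) countably many times gives both.

Property (b) implies, uniformly in $t\ge q'$,
$$\operatorname{Lim}\big\|\max_{j\notin B}\beta_{j,k}\big\|_{L^4}\to0\quad\text{as }B\uparrow\mathcal N.\tag{10}$$
By Jensen's inequality it is enough to take $t=q'$. For $f_j=(\beta_{j,k}-r)_+$ we have
$$\mathbb Ef_j^2\,\log\frac1{\mathbb P(f_j>0)}\le\operatorname{Ent}(f_j^2).$$
The right sides have a bounded sum, by (7) and (9). Markov's inequality and (b) make $\mathbb P(f_j>0)$ uniformly small for $j\notin B$. So $\sum_{j\notin B}\mathbb Ef_j^2\to0$. As $r>0$ is arbitrary and the $\beta_{j,k}$ are bounded, (10) follows.

Let $D$ be the orthogonal projection of $\mathcal V$ onto the complement of the coordinate vectors of $\mathcal N$. Then
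$$Dw=w,\qquad De=0,\qquad D\Omega=\Omega D .$$

We will exchange $\operatorname{Lim}$ and $\int dt$ for the following reason. Up to a uniformly small $L^1$ error, each quantity concerned is a polynomial, with coefficients continuous in $t$, in finitely many variables of three kinds:

- posterior moments;
- entries of bounded inverse covariance matrices of fixed size;
- sines and cosines of $\langle a,Y_t\rangle$.

Posterior moments are martingales with bounded moments, so their squared $L^2$ increments are increments of bounded monotone functions. Hence Riemann sums converge uniformly in $n$, and the limits are $L^1$-continuous outside a countable set of times.

**Step 3: the rotation identity.** A *test function* is $\langle a,\cdot\rangle$, $\cos\langle a,\cdot\rangle$ or $\sin\langle a,\cdot\rangle$ with $a\in\mathcal V$. In the limit, $\mathsf c(g)$ denotes the vector in $\mathcal V$ with coordinates $\operatorname{Cov}(\langle a,V\rangle,g\mid\mathcal F_t)$. It satisfies (6). Put
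$$\mathsf p(g)=\mathbb E[\nabla g(V)\mid\mathcal F_t]-L_t\mathsf c(g).$$
We claim that for test functions $g,g'$ of $V$, for almost every $t$, almost surely,
$$\langle\Omega D\,\mathsf c(g),\mathsf p(g')\rangle+\langle\Omega D\,\mathsf c(g'),\mathsf p(g)\rangle=0.\tag{11}$$

Work first at finite $n$, with $\kappa^0$ from (b) and $t\ge q'>q$. Let $F,H$ be test functions of $Z_t$. Write $\bar F(y)=\mathbb E[F\mid Y_t=y]$ and $\tilde F=F-\bar F(Y_t)$. Differentiation and Gaussian integration by parts give
$$\nabla\bar F=\mathbb E[\nabla F\mid Y_t]+L_t\mathsf c(F),\qquad \operatorname{Cov}(X,F\mid Y_t)=\mathsf c(F)+\alpha\nabla\bar F.\tag{12}$$

View $X_j$ as a vector supported on block $j$, and rotate its phase with all other independent variables fixed. The joint law does not change, and neither does $\kappa_t(Y_t-X_j)$. Differentiating $\mathbb E[\kappa_t(Y_t-X_j)\tilde F\tilde H]$ gives
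$$\mathbb E\Big[\kappa_t(Y_t-X_j)\big(\langle\Omega X_j,\nabla\bar F\rangle\tilde H+\langle\Omega X_j,\nabla\bar H\rangle\tilde F\big)\Big]=0 .$$
Sum over $j\notin B$, and let $\Pi$ project onto these blocks. The $\alpha$ terms from (12) cancel because $\Omega\Pi$ is antisymmetric. We obtain
$$\mathbb E[\kappa^0W_t^B]=\mathbb E[S(F)\tilde H]+\mathbb E[S(H)\tilde F],\tag{13}$$
where
$$W_t^B=\langle\Omega\Pi\,\mathsf c(H),\nabla\bar F\rangle+\langle\Omega\Pi\,\mathsf c(F),\nabla\bar H\rangle,$$
$$S(F)=\sum_{j\notin B}\big(\kappa_t(Y_t)-\kappa_t(Y_t-X_j)\big)\langle\Omega X_j,\nabla\bar F\rangle .$$

We show that the right side of (13) is small. Taylor expansion around $Y_t$ gives $S(F)=\sum_{k\ge1}S_k$. By (9), $|S_k|\le b_k|\nabla\bar F|$ with $b_k=C^k/\sqrt{k!}$, which is summable. For $\varepsilon\in(0,1)$, the $\mathcal F_{t+\varepsilon}$-measurable vector
$$O=\varepsilon^{-1}\big(N_{t+\varepsilon}^{-1}Y_{t+\varepsilon}-N_t^{-1}Y_t\big)$$
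equals $X$ plus white Gaussian noise of variance $1/\varepsilon$, independent of $(X,Y_t)$. In $S_k$, replace each monomial in $X_j$ by its unbiased Hermite estimate from $O_j$. Call the result $\hat S_k$. The errors of different blocks are conditionally independent and centered, so
$$\mathbb E[|S_k-\hat S_k|^2\mid Y_t]\le C_{k,\varepsilon}|\nabla\bar F|^2\max_{j\notin B}\beta_{j,k}^2 .$$
Since $\hat S_k$ is orthogonal to $H-\mathbb E[H\mid\mathcal F_{t+\varepsilon}]$, Hölder's inequality gives
$$|\mathbb ES_k\tilde H|\le\|\nabla\bar F\|_{L^2}\Big(b_k\big\|\mathbb E[H\mid\mathcal F_{t+\varepsilon}]-\mathbb E[H\mid\mathcal F_t]\big\|_{L^2}+C_{k,\varepsilon}\big\|\max_{j\notin B}\beta_{j,k}\big\|_{L^4}\Big).$$

Up to an $\mathcal F_t$-measurable term, a test function of $Z_t=Y_t-V$ is a combination of test functions of $V$ with bounded $\mathcal F_t$-measurable coefficients, and conversely. So $\int\mathbb E|\nabla\bar F|^2dt\le C$ by (6), and the squared martingale increment above integrates to $O(\varepsilon)$. Use (10), let $\varepsilon\to0$, and sum over $k$ by dominated convergence. The term $S(H)$ is treated in the same way. Thus
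$$\operatorname{Lim}\int_{q'}^{1}\big|\mathbb E[\kappa^0W_t^B]\big|\,dt\to0\quad\text{as }B\uparrow\mathcal N.\tag{14}$$

Next we identify the limit. For all vectors $a,a'$,
$$\langle\Omega a,L_ta'\rangle+\langle\Omega a',L_ta\rangle=0 .$$
Since $I-\Pi$ has bounded rank, (12) shows that $W_t^B$ involves only finitely many coordinates of $\mathsf c(F)$ and $\mathsf c(H)$, all along vectors of $\mathcal V$. Its limit is therefore the same expression evaluated in $\mathcal V$. As $B\uparrow\mathcal N$, it converges in $L^1(dt\,d\mathbb P)$ to the expression $W_t$ with $D$ in place of $\Pi$.

By (14), for almost every $t$ we have $\mathbb E[W_t\mid\mathcal G_q]=0$ for all rational $q<t$. As $W_q^B$ is $\mathcal G_q$-measurable,
$$\|W_t\|_{L^1}\le2\|W_t-W_q^B\|_{L^1}.$$
Letting $q\uparrow t$ and then $B\uparrow\mathcal N$ gives $W_t=0$. By bilinearity and (12), this is (11).

**Step 4: conditional Gaussianity.** Take finite-dimensional subspaces $\mathcal V_l$ increasing to $\mathcal V$. Let $K_l$ be the inverse of the posterior covariance of $V$ compressed to $\mathcal V_l$, extended by zero. Equivalently,
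$$\langle a,K_la\rangle=\sup_{a'\in\mathcal V_l}\big\{2\langle a,a'\rangle-\operatorname{Var}(\langle a',V\rangle\mid\mathcal F_t)\big\}.$$
By (F1) these operators are uniformly bounded. They increase to a strong limit $K$.

For $a\in\mathcal V$, let $g_l^a=\langle K_la,\cdot\rangle$. The vectors $\mathsf c(g_l^a)$ and $a$ have the same projection on $\mathcal V_l$. At finite $n$, (F1), Itô's formula and convexity of the inverse show that the bounded process $\langle a,K_la\rangle$ has drift at least $|\Sigma_tK_la|^2$. Hence
$$\int\mathbb E|\mathsf c(g_l^a)|^2dt\le C|a|^2$$
uniformly in $l$. By Fatou's lemma, for almost every $t$ there is almost surely a subsequence along which, weakly in $\mathcal V$,
$$\mathsf c(g_l^a)\to a,\qquad\mathsf p(g_l^a)\to(K-L_t)a .$$

Identity (11) is pointwise and bilinear, so it applies to $g'=g_l^a$. For $a$ in a countable dense set, and then for all $a$, we get
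$$\langle\Omega D\,\mathsf c(g),(K-L_t)a\rangle+\langle\Omega Da,\mathsf p(g)\rangle=0.\tag{15}$$
Taking the same limit with $g=g_l^{a'}$ shows that $K-L_t$ commutes with $\Omega D$. It therefore commutes with $(\Omega D)^2=-D$:
$$(K-L_t)D=D(K-L_t).\tag{16}$$

Let $z$ be a unit vector in the range of $D$, and write $z=\Omega Da$. Then (15) becomes
$$\mathbb E[\partial_zg\mid\mathcal F_t]=\langle\mathsf c(g),Kz\rangle=\mathbb E[g\,\xi\mid\mathcal F_t].\tag{17}$$
Here $\xi$ is the $L^2$ limit of the conditionally centered variables $g_l^z(V)$. It exists because the conditional variance of $g_l^z-g_{l'}^z$ is $|\langle z,(K_l-K_{l'})z\rangle|$.

Put $\zeta=\langle z,V\rangle$ and $k_t=\langle z,Kz\rangle>0$. Let $\mathcal H$ be generated by $\langle a,V\rangle$ for $a\in\mathcal V$ orthogonal to $z$. Then $\xi=k_t\zeta+\xi'$ with $\xi'$ measurable for $\mathcal F_t\vee\mathcal H$. Applying (17) to trigonometric functions gives
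$$\mathbb E[\mathrm i\theta e^{\mathrm i\theta\zeta}\mid\mathcal F_t\vee\mathcal H]=\mathbb E[(k_t\zeta+\xi')e^{\mathrm i\theta\zeta}\mid\mathcal F_t\vee\mathcal H].$$
This is a differential equation for the conditional characteristic function. Its solution shows that, given $\mathcal F_t\vee\mathcal H$, the variable $\zeta$ is Gaussian with variance $1/k_t$.

**Step 5: the precision is deterministic.** Let $t<t'$ be times at which Step 4 holds. On the event $2r<k_t$, the conditional expectation of $e^{r\zeta^2}$ given $\mathcal F_t\vee\mathcal H$ is finite. It is then also finite given $\mathcal F_{t'}\vee\mathcal H$. Hence $k_{t'}\ge k_t$ almost surely.

The monotone function $\mathbb Ek_t$ has a finite derivative almost everywhere. At such a time $t$, with $\varepsilon=t'-t$,
$$\mathbb E|k_{t'}-k_t|\le C\varepsilon,\qquad\|k_{t'}-k_t\|_{L^{4/3}}\le C\varepsilon^{3/4}.$$
Represent $k_t$ and $k_{t'}$ by bounded functions of $Y_t$ and $Y_{t'}$ at finite $n$. We have $Y_t=Y_{t'}+Z'$, where $Z'$ is independent Gaussian noise with covariance at least $c\varepsilon$. For $\tilde k(y)=\mathbb Ek_t(y+Z')$, Gaussian integration by parts and Hölder's inequality give
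$$|\nabla\tilde k(y)|\le C\varepsilon^{-1/2}\,\|k_t(y+Z')-k_{t'}(y)\|_{L^{4/3}(Z')} .$$
So $\operatorname{Lim}\mathbb E|\nabla\tilde k(Y_{t'})|\le C\varepsilon^{1/4}$. Also $\tilde k(Y_{t'})$ is within $C\varepsilon$ of $k_t$ in $L^1$. The second inequality in (7) yields $\mathbb E|k_t-\mathbb Ek_t|\le C\varepsilon^{1/4}$. Letting $t'\downarrow t$ shows that $k_t$ is deterministic.

By polarization, $DKD$ is deterministic. By (16), so is $a=Kw$, and $\langle a,e\rangle=\langle w,L_te\rangle$. Take $g=\langle a',\cdot\rangle$ in (17), with $w$ in place of $z$, and average:
$$\langle w,a'\rangle=\langle a,(\mathbb E\Sigma_t)a'\rangle\qquad(a'\in\mathcal V).$$
By (a) and monotonicity, $a'=(\mathbb E\Sigma_t)^{-1}e$ lies in $\mathcal V$ outside a countable set of times. This choice gives $\langle w,(\mathbb E\Sigma_t)^{-1}e\rangle=\langle w,L_te\rangle$, which is (8). □

We apply Theorem 1 to (1) by treating the phases as part of the signal.

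**Proposition 1** (Local supergradients). *Let $p_0$ have bounded support. For every $J\succeq0$ and $R,\varepsilon>0$ there is a local $\Gamma$ with*
$$1/\mathbb E|x_1|^2\preceq\Gamma\preceq1/\operatorname{mmse}(\|J\|+1)$$
*such that, for all $0\preceq J'\preceq R$,*
$$\mathcal I(J')\le\mathcal I(J)+\tau\big((J+\Gamma)^{-1}(J'-J)\big)+\varepsilon.\tag{18}$$

*Proof.* Replace knowledge of $\Theta$ by a Gaussian observation $O$ of $(\eta_j)$ at signal-to-noise ratio $L$. The conditional information in the output $y$ of the channel $J'$ changes by
$$I(\Theta;y\mid O)\le I(\Theta;y\mid O,x)\le n\|J'\|\,\mathbb E|x_1|^2/L .$$
Fix $L$ large. Apply Theorem 1 to $X_j=(\eta_jx_j,\eta_j)$ and the matrix $J\oplus L$, with an admissible small $t$. The shift by $t$ changes information by $O(tn)$. Concavity then gives (18) with $(J+\Gamma)^{-1}$ equal to the first diagonal block of $M_t$.

Writing $\Gamma_{11},\dots,\Gamma_{22}$ for the blocks of $\Gamma_t$, we have
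$$\Gamma=t+\Gamma_{11}-\Gamma_{12}(L+t+\Gamma_{22})^{-1}\Gamma_{21},$$
which is local by Lemma 1. Its bounds follow by comparison with the linear estimator, and with the scalar channel of strength $\|J\|+1$ and known phases. □

## 5. AN EQUALIZATION INEQUALITY

A local precision need not be scalar, or even diagonal. The next lemma controls the resulting error. For $s\ge0$ and $\gamma>0$, let
$$g_s(\gamma)=\frac\delta{\gamma+s}+\frac{1-\delta}\gamma,\qquad h_s\big(g_s(\gamma)\big)=\frac\delta{\gamma+s},\qquad h_s(0)=0 .$$
Then
$$h_s'\big(g_s(\gamma)\big)=\chi_s(\gamma):=\frac{\delta\gamma^2}{\delta\gamma^2+(1-\delta)(\gamma+s)^2}\in[0,1].$$
Thus $h_s$ is concave, and $h_s''<0$ on $(0,\infty)$ when $s>0$.

**Lemma 2** (Equalization inequality). *Let Assumption 1 hold with $\delta\le\frac12$. Let $s>0$, let $\Gamma\succeq c$ be local, and put $M=(sP+\Gamma)^{-1}$. For every $Q\succeq0$,*
$$\tau(PM)-\tau\big(\chi_s(\Gamma)(M-Q)\big)\ge\tau\,h_s(Q).\tag{19}$$

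*Proof.* Klein's trace inequality for the concave function $h_s$ reads
$$\tau h_s(Q)\le\tau\big[h_s(g_s(\Gamma))+\chi_s(\Gamma)(Q-g_s(\Gamma))\big].$$
So it suffices to take $Q=g_s(\Gamma)$. We have $s\tau(PM)=1-\tau(\Gamma M)$ and $sh_s(g_s(\gamma))=1-\gamma g_s(\gamma)$. Also $\gamma+s\chi_s(\gamma)=a(\gamma)\,\gamma(\gamma+s)$, where
$$a(\gamma)=\frac{\gamma+(1-\delta)s}{(\gamma+(1-\delta)s)^2+\delta(1-\delta)s^2}.$$
This function is decreasing because $\delta\le\frac12$. The claim becomes
$$\tau\big[a(\Gamma)\,\Gamma(\Gamma+s)(M-g_s(\Gamma))\big]\le0.\tag{20}$$

Let $T=s^{-1}+\Gamma^{-1}$. For any function $E$ of $\Gamma$, the Woodbury identity and $AA^*=I$ give
$$\operatorname{tr}\big[E\,\Gamma(\Gamma+s)(M-g_s(\Gamma))\big]=s\big(\delta\operatorname{tr}E-\ell(E)\big),\qquad\ell(E)=\operatorname{tr}\big[(ATA^*)^{-1}AETA^*\big].$$
Clearly $\ell(I)=\operatorname{tr}P$. For $E=\mathbf 1_{\Gamma>r}$ and $b=s^{-1}+r^{-1}$,
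$$S_1:=AETA^*\preceq bAEA^*,\qquad S_2:=A(I-E)TA^*\succeq bA(I-E)A^* .$$
The quantity $\operatorname{tr}[(S_1+S_2)^{-1}S_1]=m-\operatorname{tr}[(S_1+S_2)^{-1}S_2]$ decreases in $S_2$ and increases in $S_1$. Hence $\ell(E)\le\operatorname{tr}(EP)$.

Since $a$ is decreasing, integration over $r$ gives $\ell(a(\Gamma))\ge\operatorname{tr}(a(\Gamma)P)$. The left side of (20) is thus at most $s\,\tau[a(\Gamma)(\delta-P)]$, which is zero by Lemma 1. □

## 6. SCALAR CLOSURE

We now combine locality with Lemma 2. The statement is abstract so that it can also be applied to noise covariances, which will cover $\delta>\frac12$.

Let $\Phi$ be a function on positive semidefinite sequences, Lipschitz in operator norm. Let $\varphi(t)=\Phi(tI)$, and assume the following.

(H1) $\varphi$ is $C^1$ with $\varphi'>0$, and $\gamma_u=1/\varphi'(u)-u$ is positive and nondecreasing.

(H2) $\Phi(T)\ge\tau\varphi(T)$ for all $T\succeq0$.

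(H3) There is $C_1$ such that, for every $J\succeq0$ and $\varepsilon>0$, some local $\Gamma$ satisfies
$$\Phi(J+K)\le\Phi(J)+\tau\big((J+\Gamma)^{-1}K\big)+C_1\|K\|_2^2+\varepsilon$$
whenever $\|K\|\le1$ and $J+K\succeq0$. Moreover $c\preceq\Gamma\preceq C$, with constants depending only on a bound for $\|J\|$.

**Proposition 2** (Scalar closure). *Under (H1)–(H3) and Assumption 1 with $\delta\le\frac12$, for every $\lambda>0$,*
$$\Phi(\lambda P)=\min_{0\le u\le\lambda}\big\{\varphi(u)+\log\varphi'(u)+\delta\log(\lambda+\gamma_u)+(1-\delta)\log\gamma_u\big\}.\tag{21}$$

*Proof.* Put $\Lambda_s(\gamma)=\delta\log(\gamma+s)+(1-\delta)\log\gamma$, and
$$F_u(s,t)=\varphi(u)+\log\varphi'(u)+\Lambda_s(t+\gamma_u),\qquad F=\min_{0\le u\le\lambda}F_u .$$
The right side of (21) is $F(\lambda,0)$. Each $F_u$ solves $\partial_sF_u=h_s(\partial_tF_u)$. By (H1), $F_u(0,t)\ge\varphi(t)$, with equality at $u=t$.

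*Lower bound.* Take a finite grid in $[0,\lambda]$ and $b>0$, and set
$$f=-b\log\Big(e^{-\varphi(\lambda)/b}+\sum_{u\in\text{grid}}e^{-F_u/b}\Big).$$
This function has bounded first and second derivatives on $[0,\infty)^2$. By concavity of $h_s$, it satisfies $\partial_sf\le h_s(\partial_tf)$. Also $f(0,t)\le\varphi(t)+\varepsilon_0$ for all $t\ge0$, where $\varepsilon_0\to0$ with the mesh. Define
$$\Delta(s)=\sup\{\tau f(s,T)-\Phi(sP+T):T\succeq0\text{ local}\}.$$
By (H2), $\Delta(0)\le\varepsilon_0$. The Lipschitz bounds show that $\Delta$ is finite.

For $s>0$, choose $T$ within $\varepsilon$ of the supremum, and take $\Gamma$ from (H3) at $sP+T$. Put $M=(sP+T+\Gamma)^{-1}$ and $X=\chi_s(T+\Gamma)$. Then $X$ is local and $0\preceq X\preceq1$. For $0<r\le\min(s,1)$, use $T+rX$ as a candidate at time $s-r$:
$$\Delta(s-r)\ge\Delta(s)-2\varepsilon-Cr^2+r\,\tau\big[PM-X(M-\partial_tf(s,T))-\partial_sf(s,T)\big].$$
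The constant depends only on $f$ and $C_1$, since Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm. The last term is nonnegative by Lemma 2. Letting $\varepsilon\to0$ gives $\Delta(s)\le\Delta(s-r)+Cr^2$, so $\Delta(s)\le\varepsilon_0$.

Now let $b$ and then the mesh tend to zero. When $t+s\le\lambda$ we have $F(s,t)\le\varphi(t+s)\le\varphi(\lambda)$, so the constant term in $f$ is inactive. Therefore
$$\Phi(sP+T)\ge\tau F(s,T)\qquad\text{for local }0\preceq T\preceq\lambda-s.\tag{22}$$

*Upper bound.* Let $G_s(v)=\max_{\gamma>0}\{\Lambda_s(\gamma)-\gamma v\}$. Then $\partial_sG_s=h_s$ and $\partial_vG_s=-g_s^{-1}$. By Legendre duality,
$$F(s,t)=\min_{v>0}\{W_s(v)+tv\},\qquad W_s(v)=G_s(v)+\min_{0\le u\le\lambda}\{\varphi(u)+\log\varphi'(u)+\gamma_uv\}.$$
For $s,t\in[0,\lambda]$, the minimizers lie in a fixed compact subinterval of $(0,\infty)$. Let $v_*$ minimize $W_\lambda$, and put
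$$\gamma_*=g_\lambda^{-1}(v_*),\qquad t_s=g_s^{-1}(v_*)-\gamma_* .$$
Then $t_\lambda=0$, and $0<t_s<\lambda-s$ for $s<\lambda$.

Fix $\lambda'<\lambda$. For $s\le\lambda'$, the function $W_\lambda-W_s=\int_s^\lambda h_r\,dr$ is uniformly strongly concave on that subinterval, with slope $t_s$ at $v_*$. So $W_s(v)+t_sv$ exceeds its value at $v_*$ by at least $c(v-v_*)^2$. It follows that
$$F(s,t_s)=W_s(v_*)+t_sv_*,\qquad F(s,t)\ge F(s,t_s)+v_*(t-t_s)-C(t-t_s)^2\tag{23}$$
for $t\in[0,\lambda]$.

Let $J_s=sP+t_s$, $\Sigma=(J_s+\gamma_*)^{-1}$ and $d(s)=\Phi(J_s)-F(s,t_s)$. Then $d(0)=0$, and $d\ge0$ by (22). Take $\Gamma$ from (H3) at $J_s$, and put $M=(J_s+\Gamma)^{-1}$ and $E=\Gamma-\gamma_*$. Lemma 1 gives $\tau(\Sigma E)=v_*\tau(E)$.

For small $r>0$, bound $\Phi(J_s+rE)$ below by (22) and (23), and above by (H3). This yields
$$r\,\tau((\Sigma-M)E)\le d(s)+\varepsilon+Cr^2\|E\|_2^2 .$$
Since $\tau((\Sigma-M)E)=\tau(\Sigma EME)\ge c\|E\|_2^2$, a fixed small $r$ gives
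$$\|E\|_2^2\le C(d(s)+\varepsilon).\tag{24}$$

By (23), $\frac{d}{ds}F(s,t_s)=\tau(\Sigma\dot J_s)$. As $\tau(\Sigma)=v_*$ is constant, $\tau(\Sigma\dot J_s\Sigma)=0$. So $\Sigma\dot J_s\Sigma$ is a multiple of $P-\delta$, and $\tau(\Sigma\dot J_s\Sigma E)=0$ by Lemma 1. The identity $M-\Sigma=-\Sigma E\Sigma+\Sigma EME\Sigma$ then gives
$$\tau(\dot J_s(M-\Sigma))\le C\|E\|_2^2 .$$
Apply (H3) with $K=J_{s+r}-J_s$, use (24), and let $\varepsilon\to0$. We get $d(s+r)\le(1+Cr)d(s)+Cr^2$. Hence $d=0$ on $[0,\lambda']$, and $d(\lambda)=0$ by continuity. □

## 7. MAIN THEOREM

Proposition 2 will give the MMSE in the presence of weak side information. The following lemma removes that side information.

**Lemma 3** (From noise estimates to signal estimates). *Let $R_k=x_1+W_k+\sigma_kZ$, with $Z\sim\mathcal{CN}(0,1)$, $\sup_k\mathbb E|W_k|^2<\infty$ and $c\le\sigma_k\le C$. Let $\mathcal A_k\subset\mathcal B_k$ be $\sigma$-fields such that $x_1$, $Z$ and $(W_k,\mathcal B_k)$ are independent. If*
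$$\mathbb E[Z\mid R_k,\mathcal B_k]-\mathbb E[Z\mid R_k,\mathcal A_k]\to0\quad\text{in }L^2,$$
*then the same holds with $x_1$ in place of $Z$.*

*Proof.* The two conditional laws of $W_k$ are tight as random measures. Along a further subsequence of any subsequence, Skorokhod's representation lets us assume that they converge almost surely to $\mu,\mu'$, and that $\sigma_k$ converges. The two conditional densities of $R_k$ converge locally uniformly, with their gradients, to positive densities $\rho,\rho'$.

The conditional mean of $Z$ is a constant multiple of the gradient of the log density. Fatou's lemma thus gives $\nabla\log\rho=\nabla\log\rho'$, so $\rho=\rho'$. Therefore the Fourier transforms $\hat\mu$ and $\hat\mu'$ agree on the closure of $\{\hat p_0\ne0\}$. Outside this closure $\nabla\hat p_0=0$. Hence $(xp_0)*\mu=(xp_0)*\mu'$, and the two posterior means of $x_1$ have the same limit. Their difference tends to zero in probability, and in $L^2$ by uniform integrability. □

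**Theorem 2** (Bayes performance of incoherent tight frames). *Consider model (1) under Assumption 1, with any prior $p_0$ of finite nonzero variance, any $\delta\in(0,1)$ and any $\sigma>0$. Then*
$$\frac1nI(x;y\mid\Theta)\to\min\{U_0(u):u\text{ is an equalized fixed point}\}.\tag{25}$$
*If only one fixed point $u_*$ attains this minimum, which holds for all $\sigma$ outside a countable set, then*
$$\frac1n\mathbb E\big\|x-\mathbb E[x\mid y,\Theta]\big\|^2\to\operatorname{mmse}(u_*).\tag{26}$$
*For circularly symmetric $p_0$, both limits also hold with $\Theta=I$.*

*Proof.* We first prove that, for every $t\ge0$,
$$I_n(t+\lambda P)/n\to\Psi(\lambda,t):=\min_{u\ge0}U_t(u).\tag{27}$$

Suppose $p_0$ has bounded support. If $\delta\le\frac12$, take $\Phi(J)=\mathcal I(t+J)$. Hypotheses (H1)–(H3) follow from Section 2 and Proposition 1, and (21) is (27).

If $\delta>\frac12$ and $t>0$, put $a=1/(t+\lambda)$ and
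$$\Phi(N)=\mathcal I\big((a+N)^{-1}\big)+\tau\log(a+N).$$
For $r\ge0$ and $u=1/(a+r)$, we have $1/\varphi'(r)-r=a+1/\gamma(u)$. This gives (H1), and (4) gives (H2). For (H3), let $J=(a+N)^{-1}$ and $J'=(a+N+K)^{-1}$. Both are at most $1/a$, and
$$J'-J=-JKJ+JKJ'KJ .$$
Proposition 1 and concavity of $\log\det$ give (H3), with linear term
$$J-J(J+\Gamma)^{-1}J=(N+a+\Gamma^{-1})^{-1}.$$
The projection $I-P$ satisfies (5) with ratio $1-\delta$, and $(t+\lambda P)^{-1}=a+(1/t-a)(I-P)$. Apply Proposition 2 to this projection with strength $1/t-a$. Substituting $u=1/(a+r)$ in its minimum over $r$ gives (27). The case $t=0$ follows by continuity.

To remove boundedness, we use continuity of entropy under coupling, as in [26]. If $Z\sim\mathcal{CN}(0,I_n)$ is independent of $(S,S')$, then
$$|h(S+Z)-h(S'+Z)|\le2\sqrt n\,\|S-S'\|_{L^2}.$$
Indeed, along the segment $S_\theta$ from $S$ to $S'$, the entropy has derivative $2\,\mathbb E\langle\mathbb E[Z\mid S_\theta+Z],S'-S\rangle$. So truncating the prior changes $I_n/n$ by a uniformly small amount. The functions $i$ and $\operatorname{mmse}$ of the truncated priors converge uniformly on compact intervals, by concavity and convergence of the variances. This proves (27). By Section 2, its case $t=0$ is (25).

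The function $\Psi(\cdot,0)$ is concave, and each minimizing fixed point gives the supergradient $\delta/(\lambda+\gamma(u))$. By (2), $\gamma(u)$ determines the fixed point. So the minimizing fixed point is unique outside a countable set of $\lambda$.

Assume it is unique. By Section 2, every minimizer of $U_0$ has the same value $\gamma(u_*)$. The envelope theorem shows that $\Psi$ is differentiable in $\lambda$ at $(\lambda,0)$, and that its right derivative in $t$ is $\operatorname{mmse}(u_*)$. Write $M_t=M(t+\lambda P)$. Concavity of $I_n$ and (27) give
$$\lim_{t\downarrow0}\limsup_n\Big|\frac{\operatorname{tr}M_t}n-\operatorname{mmse}(u_*)\Big|=0,\qquad\lim_{t\downarrow0}\limsup_n\frac{\operatorname{tr}P(M_0-M_t)}n=0.\tag{28}$$

It remains to compare $\operatorname{tr}M_0$ with $\operatorname{tr}M_t$. The shift by $t$ adds an independent observation $\sqrt t\,x_j+\mathcal{CN}(0,1)$ of each coordinate. Let $a_j$ be column $j$ of $A\Theta$. By (5), $\|a_j\|^2\ge\delta/2$ for all but $o(n)$ indices. For these indices, write
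$$R_j=a_j^*y/\|a_j\|^2=x_j+W_j+a_j^*v/\|a_j\|^2 ,$$
where $\mathbb E|W_j|^2\le C$. Let $\mathcal A_j$ be generated by $\Theta$ and the component of $y$ orthogonal to $a_j$. Let $\mathcal B_j$ also contain the side observations of all coordinates except $j$. The independence conditions of Lemma 3 hold. Since $AA^*=I$,
$$\sum_j\mathbb E\big|\mathbb E[a_j^*v\mid R_j,\mathcal B_j]-\mathbb E[a_j^*v\mid R_j,\mathcal A_j]\big|^2\le\operatorname{tr}P(M_0-M_t).$$
By (28), Markov's inequality and Lemma 3, these side observations change the MMSE of $x_j$ by an amount whose average over $j$ vanishes as $n\to\infty$ and then $t\downarrow0$.

The side observation of $x_j$ itself also has a uniformly vanishing effect. Replacing it by pure noise changes the joint law by $O(\sqrt t)$ in total variation, and the squared losses are uniformly integrable once the estimator is truncated. Thus $\operatorname{tr}(M_0-M_t)/n\to0$ in the same order of limits, and (28) gives (26). □

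When (2) has several solutions, Theorem 2 identifies the Bayes-optimal one. Under the uniqueness condition in (26), a fixed point $u<u_*$ describes an error above the Bayes risk, and a fixed point $u>u_*$ describes an error that no estimator attains. The selection depends on the frame only through $\delta$.

## 8. CONCLUSION

For incoherent tight frames with random phases, the equalized EP fixed point of least potential gives the mutual information and, when it is unique, the Bayes MMSE. For circularly symmetric priors, such as the complex Bernoulli–Gaussian law, the matrix can be entirely deterministic.

Two restrictions remain. Theorem 1 allows any bounded spectrum, but Lemma 2 uses tightness, so we do not obtain the formula for general spectra. The rotation identity needs a continuous symmetry, so real models randomized only by signs are not covered. We make no claim that EP or another efficient algorithm reaches the selected fixed point.

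## 9. REFERENCES

[1] T. P. Minka, "Expectation Propagation for Approximate Bayesian Inference," in *Proc. UAI*, 2001.

[2] M. Opper and O. Winther, "Expectation Consistent Approximate Inference," *J. Mach. Learn. Res.*, 2005.

[3] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector Approximate Message Passing," *IEEE Trans. Inf. Theory*, 2019.

[4] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[5] F. Xiao, J. Chen, and D. Slock, "Fixed-Point Equalization in Diagonal Expectation Propagation: Scalar Decoupling and Bayes-MMSE Optimality."

[6] K. Takeda, S. Uda, and Y. Kabashima, "Analysis of CDMA Systems That Are Characterized by Eigenvalue Spectrum," *Europhys. Lett.*, 2006.

[7] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support Recovery with Sparsely Sampled Free Random Matrices," *IEEE Trans. Inf. Theory*, 2013.

[8] G. Reeves and H. D. Pfister, "The Replica-Symmetric Prediction for Random Linear Estimation with Gaussian Matrices Is Exact," *IEEE Trans. Inf. Theory*, 2019.

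[9] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The Mutual Information in Random Linear Estimation," *arXiv:1607.02335*, 2016.

[10] J. Barbier, N. Macris, A. Maillard, and F. Krzakala, "The Mutual Information in Random Linear Estimation Beyond i.i.d. Matrices," *arXiv:1802.08963*, 2018.

[11] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random Linear Estimation with Rotationally-Invariant Designs: Asymptotics at High Temperature," *arXiv:2212.10624*, 2022.

[12] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral Universality in Regularized Linear Regression with Nearly Deterministic Sensing Matrices," *IEEE Trans. Inf. Theory*, 2024.

[13] T. Wang, X. Zhong, and Z. Fan, "Universality of Approximate Message Passing Algorithms and Tensor Networks," *Ann. Appl. Probab.*, 2024.

[14] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of First-Order Methods on Random and Deterministic Matrices," *arXiv:2604.11729*, 2026.

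[15] D. Kunisky, "Generic MANOVA Limit Theorems for Products of Projections," *arXiv:2301.09543*, 2023.

[16] A. Maleki, S. Sen, et al., "High-Dimensional Statistics: Reflections on Progress and Open Problems," *arXiv:2605.05076*, 2026.

[17] M. Aizenman and B. Simon, "Local Ward Identities and the Decay of Correlations in Ferromagnets," *Commun. Math. Phys.*, 1980.

[18] J. Barbier and N. Macris, "The Adaptive Interpolation Method: A Simple Scheme to Prove Replica Formulas in Bayesian Inference," *Probab. Theory Relat. Fields*, 2019.

[19] J.-C. Mourrat, "Hamilton–Jacobi Equations for Mean-Field Disordered Systems," *Ann. H. Lebesgue*, 2021.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Trans. Inf. Theory*, 2005.

[21] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual Information as a Function of Matrix SNR for Linear Gaussian Channels," in *Proc. IEEE ISIT*, 2018.

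[22] R. Eldan, "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geom. Funct. Anal.*, 2013.

[23] D. Mikulincer and Y. Shenfeld, "On the Lipschitz Properties of Transportation Along Heat Flows," in *Geometric Aspects of Functional Analysis*, Springer, 2023.

[24] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[25] P. A. Loeb, "Conversion from Nonstandard to Standard Measure Spaces and Applications in Probability Theory," *Trans. Amer. Math. Soc.*, 1975.

[26] Y. Polyanskiy and Y. Wu, "Wasserstein Continuity of Entropy and Outer Bounds for Interference Channels," *IEEE Trans. Inf. Theory*, 2016.
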